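# Sharp limits on fluctuation retrieval in the extremely diluted Blume-Emery-Griffiths neural network

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed points with zero retrieval overlap and non-zero fluctuation overlap $l$ are studied in the single-pattern macrodynamics of the extremely diluted Blume-Emery-Griffiths network. The synaptic noise may have any continuous log-concave density that treats the three neuron states alike, the usual heat bath being one example. For $l>0$ these states are proved to be unstable at every load and temperature if the pattern activity $a$ is at most $2/3$, whereas an exponential noise can stabilize them for every $a>2/3$. Their load is always below $1/\pi$. With the heat bath, stability for $l>0$ requires $l<2e/(1+2e)$ and a minimal temperature asymptotic to $\sqrt{12(1-a)/\pi^3}$ as $a\to1$. All four constants are sharp. In contrast, states with $l$ close to $-1$ are shown to be stable at zero temperature and small load for every $0<a<1$.

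## I. Introduction

An attractor network with more than two neuron states can recall one feature of a pattern while ignoring another. A basic example is the Blume-Emery-Griffiths (BEG) network, obtained by Dominguez and Korutcheva from an expansion of the mutual information [1]. It has a fluctuation phase $Q$, in which the neurons carry information about which sites of a ternary pattern are active, but none about their signs.

This phase was first reported to survive at zero temperature, and to have a fluctuation overlap $l\sim1$ [1]. Bollé, Dominguez, Erichsen, Korutcheva and Theumann [2] then examined its stability in the extremely diluted network. Their numerical phase diagrams show that $Q$ states are often saddle points, which delay the flow towards retrieval. They found stable $Q$ states only above a positive temperature and at large pattern activity, starting from $a=0.698$ at zero load. They also noted a critical load $1/\pi$ at $a=1$. Similar conclusions on temperature and activity were reached numerically for the fully connected [3] and layered [4] architectures. More recent mathematical work concerns the storage of sparse patterns [5] and the recall of several patterns at once [6]. We know of no bounds on the $Q$ phase that hold throughout the parameter space.

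Since it is noise that stabilizes the phase, one may ask how far it can be extended by a better choice of temperature, load or noise law. Here we obtain sharp limits on its activity, load, temperature and accuracy. The main result is that, for $l>0$, no symmetric log-concave noise works at or below the activity $a=2/3$ of uniform patterns, while a single explicit noise law works at every larger activity. The proof reduces the question to an inequality for convex sets with the symmetry of a triangle. We also find that the sign of $l$ matters. The zero-temperature instability, stated in [2] for $l\ne0$, is true for $l>0$ and false for $l<0$.

Section II defines the model, and Sec. III gives its macrodynamics in a geometric form. The results are stated and proved in Sec. IV, and their scope is discussed in Sec. V.

## II. The Model

The neurons take the values $\sigma_i=0,\pm1$. The pattern components $\xi_i^\mu$ are independent, equal to $\pm1$ with probability $a/2$ each and to $0$ with probability $b=1-a$, where $0<a<1$. Each neuron has $C$ inputs, and $p=\alpha C$ patterns are stored in the couplings

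$$
J_{ij}=\frac1{a^2C}\sum_\mu\xi_i^\mu\xi_j^\mu,\qquad
K_{ij}=\frac1C\sum_\mu\eta_i^\mu\eta_j^\mu,\qquad
\eta_i^\mu=\frac{(\xi_i^\mu)^2-a}{ab}.
$$

The local fields are $h_i=\sum_jJ_{ij}\sigma_j$ and $\theta_i=\sum_jK_{ij}\sigma_j^2$. In one parallel step, each neuron adopts the state $k\in\{0,\pm1\}$ with the largest score

$$
hk+\theta k^2+\varepsilon_k/\beta,\qquad \beta=a/T. \tag{1}
$$

The noise $(\varepsilon_+,\varepsilon_0,\varepsilon_-)$ is drawn afresh at every update. We call it *admissible* if its law is invariant under permutations and $(\varepsilon_+-\varepsilon_0,\varepsilon_--\varepsilon_0)$ has a continuous log-concave density on $\mathbb R^2$.

Marginals and convolutions of log-concave densities are log-concave [7], and such densities have exponentially bounded tails. In particular, independent $\varepsilon_k$ with a common log-concave density are admissible. Two examples will be used.

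* *Heat bath.* Independent standard Gumbel variables give probabilities proportional to $e^{\beta(hk+\theta k^2)}$ [8]. This is the dynamics of [1,2].
* *Exponential noise.* Here $\varepsilon_k=-E_k$, with independent exponential variables $E_k$ of mean one. This rule is known from the theory of discrete choice [9].

We write

$$
\nu=\tfrac12(\varepsilon_+-\varepsilon_-),\qquad
\zeta=\tfrac12(\varepsilon_++\varepsilon_-)-\varepsilon_0,\qquad
v=\langle\nu^2\rangle .
$$

For the heat bath, $v=\pi^2/12$. Throughout, $y,z$ are independent standard Gaussian variables with density $\phi$ and distribution function $\Phi$, and $\phi_0=\phi(0)$. We allow all $T,\alpha\ge0$ except $T=\alpha=0$.

## III. Macrodynamics

With extreme dilution and one condensed pattern, the other patterns add $\Delta y$ to $h$ and $\Delta z/b$ to $\theta$. Here $\Delta^2=\alpha q/a^2$ and $q$ is the neural activity. Let $F(h,\theta)$ and $G(h,\theta)$ be the averages of $\sigma$ and $\sigma^2$ over both this crosstalk and the noise in (1). One time step is then [1,2]

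$$
\begin{gathered}
m'=F(m/a,l/a),\qquad n'=G(m/a,l/a),\qquad s'=G(0,-l/b),\\
l'=n'-s',\qquad q'=an'+bs'.
\end{gathered}\tag{2}
$$

The variable $m$ is the retrieval overlap, while $n$ and $s$ are the neural activities on the active and inactive sites of the pattern. All our results concern the map (2) for $(m,l,q)$.

A *$Q$ state* is a fixed point with $m=0$ and $l\ne0$. It is *direct* if $l>0$ and *inverted* if $l<0$. It is *stable* if all eigenvalues of the Jacobian have modulus less than one. With

$$
g(x)=G(0,x),\qquad \chi(x)=\partial_hF(0,x),
$$

a $Q$ state satisfies $l=g(l/a)-g(-l/b)$. Since $F$ is odd and $G$ is even in $h$, the Jacobian splits into an $(l,q)$ block and the eigenvalue along $m$,

$$
\lambda=\chi(l/a)/a. \tag{3}
$$

We need two representations of $g$ and $\chi$. For the first, take orthonormal vectors $e_0,e_\perp$ in the plane and put $e_\pm=-\frac12e_0\pm\frac{\sqrt3}2e_\perp$. The three vectors $e_k$ form an equilateral triangle and sum to zero. The sum of the $e_k$ weighted by their scores is $P-X$, where

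$$
P=\sqrt3\,h\,e_\perp-\theta e_0,\qquad
X=-\frac1\beta\sum_k\varepsilon_ke_k-\sqrt3\,\Delta y\,e_\perp+\frac{\Delta z}{b}e_0 . \tag{4}
$$

State $k$ is chosen when $X-P$ lies in the cone spanned by the other two vectors.

Let $\tau$ be the density of $X$, with area normalized so that two of the $e_k$ span a rhombus of area one. It is continuous, log-concave and even in the $e_\perp$ coordinate. The probabilities of the active states are

$$
p_\pm=\int_0^\infty\!\!\int_0^\infty\tau(P+ue_0+te_\mp)\,du\,dt .
$$

In terms of the ray integrals $I_k(P)=\int_0^\infty\tau(P+te_k)\,dt$, differentiation gives

$$
\partial_\theta p_\pm=I_\mp,\qquad \partial_hp_\pm=\pm(I_\mp+2I_0).
$$

Hence

$$
g'=2D,\qquad \chi=2D+4A,\qquad\text{where}\quad A(x)=I_0(-xe_0),\quad D(x)=I_\pm(-xe_0). \tag{5}
$$

For $h\ge0$, the point $P+te_-$ has the same $e_0$ coordinate as $P+te_+$ and is no farther from the $e_0$ axis. Thus $\partial_\theta F=I_--I_+\ge0$. Since $F(0,\theta)=0$, it follows that

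$$
\chi\ \text{is non-decreasing.} \tag{6}
$$

For the second representation, let $\Delta>0$ and put

$$
\gamma=\frac{T}{a\Delta},\qquad W=\gamma\zeta+|y+\gamma\nu| .
$$

At $\theta=x$, write $H=h+\Delta y+\nu/\beta$. Rule (1) gives $\sigma=\operatorname{sgn}H$ if $|H|+x+\zeta/\beta+\Delta z/b>0$, and $\sigma=0$ otherwise. Averaging over $z$ and differentiating in $h$, we get

$$
g(x)=\big\langle\Phi(bx/\Delta+bW)\big\rangle, \tag{7}
$$

$$
\Delta\chi(x)=b\big\langle\phi(bx/\Delta+bW)\big\rangle
+2\big\langle\phi(\gamma\nu)\,\Phi(bx/\Delta+b\gamma\zeta)\big\rangle . \tag{8}
$$

The last term comes from the jump of $\operatorname{sgn}H$.

## IV. Results

The first three statements delimit the direct $Q$ phase. The fourth shows that inverted states behave differently.

**Theorem 1 (activity).** *If $a\le2/3$, every direct $Q$ state has $\lambda>1$, for every admissible noise, temperature and load. For exponential noise and $\alpha=0$, a stable direct $Q$ state exists exactly when*

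$$
2<T<\frac{2}{3(1-a)}, \tag{9}
$$

*and it persists for small $\alpha>0$. This interval is non-empty for every $a>2/3$.*

**Theorem 2 (load and temperature).** *Fix an admissible noise. Every direct $Q$ state has $\alpha<1/\pi$, and there are stable ones with $\alpha\to1/\pi$ as $a\to1$. Let $T_Q(a)$ be the infimum of the temperatures at which a stable direct $Q$ state exists for some load, with $T_Q=\infty$ if there is none. Then $T_Q(a)>0$ for all $a$, and*

$$
T_Q(a)\sim\sqrt{\frac{1-a}{\pi v}}\qquad(a\to1). \tag{10}
$$

**Theorem 3 (accuracy).** *For the heat bath, every stable direct $Q$ state satisfies*

$$
l<n<\frac{2e}{1+2e}=0.8446\ldots
$$

*This constant is the supremum of $l$ over all such states, as $a$, $T$ and $\alpha$ vary.*

**Theorem 4 (inverted states).** *Let $T=0$. For every $a$ and all sufficiently small $\alpha>0$ there is a stable inverted $Q$ state, with $l\to-1$ and $q\to1-a$ as $\alpha\to0$. For $a=1/2$ and every $0<\alpha\le1/9$ there is one with $l<-0.86$ and $0.5\le q<0.57$.*

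### A. The activity threshold

We decompose a symmetric density into its convex level sets, as in the inequalities of Anderson and Mudholkar [10]. Call a set or function *triangular* if it is invariant under the six symmetries of the triangle $e_+,e_0,e_-$. For a set $B$, define $A_B$ and $D_B$ as in (5), with the indicator function of $B$ in place of $\tau$.

**Lemma.** *Let $B$ be compact, convex and triangular, with non-empty interior. For $x\ge0$ and real $w$,*

$$
D_B(-2x-w)+D_B(-2x+w)\le A_B(x+w)+A_B(x-w). \tag{11}
$$

*The inequality is strict for large $|w|$.*

*Proof.* Let $B$ meet the $e_0$ axis in the interval $[-\rho_-,\rho_+]$, and put $L=\rho_++\rho_-$. Then

$$
A_B(x)=\min\{\max(\rho_++x,0),\,L\}.
$$

This function is non-decreasing, has slope at most one, and is convex on $(-\infty,\rho_-]$.

By convexity and reflection symmetry, $B$ contains its projection on each of the three axes. Therefore

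$$
-\rho_-\le Y\cdot e_k\le\rho_+\qquad(Y\in B,\ k=0,\pm). \tag{12}
$$

Taking $Y=-\rho_-e_0$ shows that $\rho_-\le2\rho_+$. The case $k=-$ shows that

$$
\text{the ray from }P\text{ along }e_-\text{ meets }B\text{ in a length at most }A_B(-P\cdot e_-). \tag{13}
$$

In particular, $D_B(-u)\le A_B(u/2)$ for all real $u$.

If $ue_0+te_-\in B$, then (12) gives $t\le2\rho_--u$ and $2u-2\rho_+\le t\le\rho_++u/2$. So $D_B(-u)$, if positive, is bounded by each of

$$
2\rho_--u,\qquad 3\rho_+-\tfrac32u,\qquad \rho_++\tfrac12u .
$$

Averaging these with weights $\frac12,\frac14,\frac14$ yields

$$
D_B(-u)=0\quad\text{or}\quad D_B(-u)\le L-\tfrac34u. \tag{14}
$$

We may assume $w\ge0$. If $x+w\le\rho_-$, the left side of (11) is at most $A_B(x+w/2)+A_B(x-w/2)$, and convexity finishes the proof.

If $x+w>\rho_-$, the right side equals $L+A_B(x-w)$. This suffices when $D_B(-2x-w)=0$, because $D_B\le L$. Otherwise (13) and (14) bound the left side by

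$$
L-\tfrac34w+A_B(x-w/2)\le L-\tfrac14w+A_B(x-w).
$$

Finally, for large $w$ the two sides of (11) are $0$ and $L$. ∎

Now take a direct $Q$ state with $a\le2/3$. Put $x=l/a>0$ and $r=a/b\le2$. Equations (3), (5) and (6) give

$$
l(\lambda-1)=x\chi(x)-g(x)+g(-rx)\ge\int_0^x\big[4A(t)-2rD(-rt)\big]dt. \tag{15}
$$

Since $D\ge0$ and $r\le2$, this implies

$$
l(\lambda-1)\ge4\int_0^x\big[A(t)-D(-2t)\big]dt. \tag{16}
$$

The crosstalk in (4) is isotropic when $b=1/\sqrt3$. We distinguish three cases.

*Case 1: $\alpha>0$ and $b<1/\sqrt3$.* We can write $X=X_0+we_0$, where $X_0$ has a triangular log-concave density $\tau_0$ and $w$ is an independent, centered, non-degenerate Gaussian. The density $\tau_0$ is the integral of the indicators of $\{\tau_0\ge c\}$ over $0<c<\tau_0(0)$, and the Lemma applies to each of these sets. Integrating (11) over $c$ and averaging over $w$ gives $D(-2t)<A(t)$. Thus $\lambda>1$ by (16).

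*Case 2: $\alpha>0$ and $b\ge1/\sqrt3$.* Now $X=X_0+we_\perp$, where the Gaussian part of $X_0$ is isotropic with standard deviation $\Delta/b$. Let $A_0$ be the function $A$ for the density $\tau_0$ of $X_0$. Comparing the Gaussian densities in the $e_\perp$ direction gives $\tau_0\le\sqrt3\,b\,\tau$, and so $A_0\le\sqrt3\,bA$.

Fix a level set $B$ of $\tau_0$, and apply (13) at the two points $rte_0\pm we_\perp$. One of the two lengths is at most $A_B(t)$. The other is at most $L\le3\rho_+\le3A_B(t)$. Integration gives $D(-rt)\le2A_0(t)$. Consequently

$$
rD(-rt)\le2\sqrt3\,a\,A(t)<2A(t),
$$

because $\sqrt3\,a\le\sqrt3-1$. Thus $\lambda>1$ by (15).

*Case 3: $\alpha=0$.* Here $\tau$ itself is triangular, and the Lemma with $w=0$ gives $\lambda\ge1$. If $\lambda=1$, then on $[0,x]$ the function $\chi$ is constant and $D(-2t)=A(t)$. Since $A(t)=A(0)+t\tau(0)+o(t)$, these two facts give

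$$
D(-t)-D(t)=\tfrac52t\,\tau(0)+o(t).
$$

However, $-te_0+ue_-=te_++(t+u)e_-$, and $\tau$ is invariant under the exchange of $e_+$ and $e_0$. Hence

$$
D(-t)-D(t)=\int_0^t\tau(te_0+ue_-)\,du=t\,\tau(0)+o(t).
$$

As $\tau(0)>0$, this is a contradiction.

We turn to exponential noise at $\alpha=0$. For $h=0$ and $\theta=x$, a neuron is active when $\min(E_+,E_-)<E_0+\beta x$. Therefore

$$
g(x)=\int_0^\infty2e^{-2t}\Pr(E_0>t-\beta x)\,dt=
\begin{cases}1-\frac13e^{-2\beta x},&x\ge0,\\ \frac23e^{\beta x},&x\le0.\end{cases}
$$

The quantity $A$ is minus the derivative of $p_+$ with respect to the score of state $-1$, so

$$
A(x)=\beta\int_0^\infty e^{-2t}\Pr(E_0>t-\beta x)\,dt=\tfrac12\beta g(x).
$$

Thus $\chi(x)=2\beta$ for all $x\ge0$, and $\lambda=2/T$.

With $u=l/T$, the fixed-point equation reads

$$
Tu=1-\tfrac13e^{-2u}-\tfrac23e^{-au/b}.
$$

The right side vanishes at zero, is increasing and strictly concave, and has initial slope $2/(3b)$. A positive solution therefore exists exactly when $T<2/(3b)$. At this solution the $(l,q)$ block has one zero eigenvalue and one in $(0,1)$. This proves (9).

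The map and its Jacobian are jointly continuous in $(m,l,q)$ and $\alpha\ge0$. The implicit function theorem then gives persistence at small load, which completes the proof of Theorem 1. ∎

### B. Load and temperature

Consider a direct $Q$ state with $\alpha>0$, and put $\kappa=a\Delta/\phi_0=\sqrt{2\pi\alpha q}$. Equation (7) gives $g'<b\phi_0/\Delta$. Integrating over $[-l/b,l/a]$, we find

$$
a\Delta<\phi_0,\qquad\text{that is,}\qquad\kappa<1. \tag{17}
$$

Moreover $g(0)\ge1/2$, because at $h=\theta=0$ the scores of states $+1$ and $0$ differ by a symmetric variable. Integrating over $[-l/b,0]$ and using $q=s+al$ gives

$$
\tfrac12\le s+al/\kappa\le q/\kappa .
$$

Hence $\alpha=\kappa^2/(2\pi q)\le\kappa/\pi<1/\pi$.

Next we bound the temperature from below. The density of $(\nu,\zeta)$ is bounded below near the origin. So (8) gives

$$
\Delta\chi(0)\ge\langle\phi(\gamma\nu)\mathbf 1_{\zeta\ge0}\rangle\ge\frac{c_0}{1+\gamma},
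$$

where $c_0>0$ depends only on the noise law. Equivalently, $\chi(0)\ge c_0/(\Delta+T/a)$, which extends to $\Delta=0$ by continuity.

A stable direct state has $\chi(0)<a$, by (3) and (6). Along any sequence of such states with $T/a\to0$, it follows that $\Delta$ is eventually bounded away from zero and $\gamma=O(T/a)$. By (17),

$$
\Delta\chi(0)<a\Delta<\phi_0 . \tag{18}
$$

If $a$ is fixed, (8) gives $\Delta\chi(0)\to\phi_0+b\langle\phi(by)\rangle>\phi_0$, contradicting (18). Thus $T_Q(a)>0$.

If instead $b\to0$, $\gamma^2=O(b)$ and $x/\Delta\to0$, expansion of (8) yields

$$
\Delta\chi(x)/\phi_0=1+b-\tfrac12v\gamma^2+o(b). \tag{19}
$$

Here replacing $\Phi$ by $1/2$ in the last term of (8) costs $O(b|x|/\Delta+b\gamma)=o(b)$. For stable direct states with $T^2=O(b)$, Eqs. (18) and (19) force $a\Delta\to\phi_0$ and $v\gamma^2\ge(2-o(1))b$. Since $T=\gamma a\Delta$, this is the lower bound in (10).

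To attain it, fix $K>1$ and choose

$$
\gamma^2=2Kb/v,\qquad U=b^{3/4},\qquad \psi(u)=\langle\Phi(u+bW)\rangle .
$$

Define in turn

$$
n=\psi(bU),\quad s=\psi(-aU),\quad l=n-s,\quad q=an+bs,
$$

$$
\Delta=\frac{l}{aU},\qquad T=\gamma a\Delta,\qquad\alpha=\frac{a^2\Delta^2}{q}.
$$

By (7), this is a direct $Q$ state at these values of $T$ and $\alpha$.

As $b\to0$, we have $\psi'(u)=\phi_0[1-u^2/2+o(U^2)]$ uniformly for $|u|\le U$. Therefore

$$
a\Delta=\phi_0\big[1-U^2/6+o(U^2)\big],\qquad q\to\tfrac12 .
$$

It follows that $\alpha\to1/\pi$ and $T^2\sim Kb/(\pi v)$. Since $U^2=o(b)$, Eq. (19) gives $\lambda=1-(K-1)b+o(b)<1$.

The entries of the $(l,q)$ block are

$$
\frac{\partial l'}{\partial l}=\frac{b\psi'(bU)+a\psi'(-aU)}{a\Delta}=1-\frac{U^2}3+o(U^2),
$$

$$
\frac{\partial q'}{\partial l}=O(b),\qquad
\frac{\partial l'}{\partial q}=O(U),\qquad\frac{\partial q'}{\partial q}=O(U).
$$

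The last two estimates follow from $|\Delta\,\partial_\Delta g(x)|\le b\phi_0\big(|x|/\Delta+\gamma\langle|\zeta|+|\nu|\rangle\big)$, taken at fixed $T$.

Measure $q$ in units of $b^{7/8}$. The absolute row sums of the block become $1-U^2/3+o(U^2)$ and $O(b^{1/8})$. Both are below one for small $b$, so the state is stable. Letting $K\downarrow1$ completes the proof of Theorem 2. ∎

### C. Accuracy with the heat bath

Take a stable direct $Q$ state. Theorems 1 and 2 give $b<1/3$ and $T>0$. Put

$$
u=l/T,\qquad\delta=\beta\Delta,\qquad\omega=\delta/b\ge3\delta,\qquad
\Lambda_\omega(t)=\Big\langle\frac1{1+e^{-t-\omega z}}\Big\rangle .
$$

Then $n=\langle\Lambda_\omega(u+\ln(2\cosh\delta y))\rangle$. The function $\Lambda_\omega$ is the distribution function of the sum of a logistic variable and $\omega z$. It is strictly increasing, and concave on $[0,\infty)$.

For $\delta>0$, Gaussian integration by parts gives

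$$
\lambda=\frac{\big\langle y\tanh(\delta y)\,\Lambda_\omega(u+\ln(2\cosh\delta y))\big\rangle}{T\delta}
\ge\frac nT\langle\operatorname{sech}^2\delta y\rangle\ge\frac{u}{\sqrt{1+2\delta^2}} .
$$

The first inequality holds because increasing functions of $|y|$ are positively correlated. The second uses $n>l$ and $\cosh h\le e^{h^2/2}$. For $\delta=0$ we have $\lambda=n/T>u$. In either case, stability gives $u<\sqrt{1+\omega^2/4}$.

For $h\ge0$, the bounds $\ln(1+e^{-2h})\le e^{-2h}$ and $1-e^{-2h}\le2h$ imply $\tanh h\,\ln(2\cosh h)\le h$. Integration gives $\ln^2(2\cosh h)\le\ln^22+h^2$. Since $\ln 2>2/3$,

$$
\langle\ln(2\cosh\delta y)\rangle\le\sqrt{\ln^22+\delta^2}\le\ln2\,\sqrt{1+\omega^2/4}.
$$

By Jensen's inequality,

$$
n<\Lambda_\omega(t_\omega),\qquad t_\omega=c\sqrt{1+\omega^2/4},\qquad c=1+\ln2 .
$$

It remains to show that $\Lambda_\omega(t_\omega)\le\Lambda_0(c)=2e/(1+2e)$.

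Suppose first that $\omega^2\le2$. With $Y=t_\omega+\omega z$, the Cauchy-Schwarz inequality gives

$$
\frac1{1-\Lambda_\omega(t_\omega)}\le\frac{\langle e^{-6Y/5}(1+e^Y)\rangle}{\langle e^{-3Y/5}\rangle^2}
=e^{0.36\,\omega^2}+e^{t_\omega-0.34\,\omega^2}\le e^{0.36\,\omega^2}+2e^{1-\omega^2/8},
$$

where we used $t_\omega\le c+c\,\omega^2/8$. The last expression is convex in $\omega^2$. It equals $1+2e$ at $\omega^2=0$ and is less than $6.3<1+2e$ at $\omega^2=2$. This settles the range $\omega^2\le2$.

For $\omega^2\ge2$, we use the fact that a logistic variable is a centered Gaussian with a random variance $M>0$ [11]. Thus

$$
\Lambda_\omega(t_\omega)=\Big\langle\Phi\Big(c\big/\sqrt{(1-\vartheta)M+4\vartheta}\Big)\Big\rangle,
\qquad\vartheta=\frac{\omega^2}{4+\omega^2}\ge\frac13 .
$$

The function $\Phi(c/\sqrt x)$ is convex for $x\ge c^2/3$, and here $x\ge4/3>c^2/3$. So the average is convex in $\vartheta\in[1/3,1]$. Its value at $\vartheta=1/3$ has just been bounded. At $\vartheta=1$ it equals $\Phi(c/2)<\Phi(1)<0.842$. This proves the upper bound.

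For sharpness, take $\alpha=0$. Every $u>0$ defines a direct $Q$ state through

$$
n=\Lambda_0(\ln2+u),\qquad s=\Lambda_0(\ln2-au/b),\qquad T=(n-s)/u. \tag{20}
$$

Its non-zero eigenvalues are

$$
\frac nT\qquad\text{and}\qquad\frac{n(1-n)+(a/b)\,s(1-s)}{T}.
$$

For fixed $u<1$ and $a\to1$, they tend to $u$ and $u(1-n)$, while $l\to n$. Letting $u\uparrow1$ proves Theorem 3. ∎

Equation (20) also shows that stable states occur slightly below the activity $0.698$ reported in [2]. For $a=0.69$ and $u=0.372$, one finds $n\simeq0.74367$, $s\simeq0.46634$ and $T\simeq0.74552$. The two eigenvalues are then approximately $0.9975$ and $0.9987$.

### D. Inverted states

At $T=0$ we have $W=b|y|+z$. Let $f$ be its density, which has Gaussian tails. With $m=0$ and $u=-l/\Delta$, Eq. (7) gives the next values of the activities as

$$
n(u)=\Pr(W>bu/a),\qquad s(u)=\Pr(W>-u),\qquad q(u)=an+bs .
$$

The $(l,q)$ dynamics thus factors through the scalar map $u\mapsto a(s-n)/\sqrt{\alpha q}$. Every $u>0$ gives an inverted $Q$ state at the load

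$$
\alpha(u)=\frac{a^2(s-n)^2}{u^2q}.
$$

By (3) and (8), the eigenvalues at this state are $0$ and

$$
\lambda=\frac{u\,[\,bf(bu/a)+2\phi_0\Phi(-bu/a)\,]}{a(s-n)},\qquad
\tilde\lambda=u\frac{d}{du}\ln\frac{s-n}{\sqrt q}. \tag{21}
$$

As $u\to\infty$, we have $n\to0$ and $s\to1$, while $\lambda$, $\tilde\lambda$ and $\alpha(u)$ all tend to zero. Since $\alpha(u)$ is positive and continuous, the first part of Theorem 4 follows.

For $a=1/2$, the variable $|W|$ is distributed as $|y/2+z|$. With $w=2u/\sqrt5$ this gives

$$
s-n=2\Phi(w)-1,\qquad u[f(u)+f(-u)]=2w\phi(w),\qquad \tfrac12\le q\le\tfrac12+\Phi(-w).
$$

For $w\ge3/2$ we have $s-n>0.866$, $q<0.567$, $\phi(w)<0.13$ and $w\phi(w)<0.195$. Using $u\Phi(-u)\le\phi(u)\le\phi(w)$ in (21), we obtain

$$
0<\lambda\le\frac{(2w+4\phi_0)\phi(w)}{s-n}<0.7,\qquad
|\tilde\lambda|\le\frac{2w\phi(w)}{s-n}+w\phi(w)<0.7 .
$$

Finally, $\alpha=(s-n)^2/(5w^2q)$ exceeds $0.117>1/9$ at $w=3/2$ and tends to zero as $w\to\infty$. This proves Theorem 4. ∎

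## V. Conclusions

Within the single-pattern macrodynamics, the activity needed for a stable direct $Q$ phase can be lowered to $2/3$ by changing the synaptic noise, and no admissible noise lowers it further. For uniform or sparser patterns, every direct $Q$ state amplifies a small retrieval overlap. Near full activity, the least noise that stabilizes the phase depends, to leading order, only on the variance $v$. With the heat bath, the phase never locates a pattern exactly, since more than 15% of the active sites are silent.

Inverted states avoid these restrictions for a simple reason. They silence the sites that carry the signs of the pattern, so a small retrieval overlap is not amplified. As the load vanishes they determine the set of active sites exactly, without any synaptic noise. At $a=1/2$ they also meet the requirement $q\sim a$ of [1,2].

We have not determined the exact activity threshold for the heat bath, which the results above place in $[2/3,0.69]$, nor the best accuracy over all admissible noises. Stability here always refers to the variables $(m,l,q)$ of one pattern. Allowing further patterns to condense cannot remove the instabilities proved above, but it may destabilize some of the states constructed.

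## References

[1] D. R. C. Dominguez and E. Korutcheva, Phys. Rev. E **62**, 2620 (2000).

[2] D. Bollé, D. R. C. Dominguez, R. Erichsen Jr., E. Korutcheva and W. K. Theumann, *Time evolution of the extremely diluted Blume-Emery-Griffiths neural network*, cond-mat/0208281.

[3] D. Bollé and T. Verbeiren, J. Phys. A **36**, 295 (2003).

[4] D. Bollé, R. Erichsen Jr. and W. K. Theumann, cond-mat/0305587.

[5] J. Heusel and M. Löwe, arXiv:1711.08626.

[6] L. Albanese, A. Alessandrelli, A. Barra and E. N. M. Cirillo, arXiv:2601.07777.

[7] A. Prékopa, Acta Sci. Math. (Szeged) **34**, 335 (1973).

[8] D. McFadden, in *Frontiers in Econometrics*, edited by P. Zarembka (Academic Press, New York, 1974), p. 105.

[9] C. Daganzo, *Multinomial Probit* (Academic Press, New York, 1979); A. Alptekinoğlu and J. H. Semple, Oper. Res. **64**, 79 (2016).

[10] T. W. Anderson, Proc. Amer. Math. Soc. **6**, 170 (1955); G. S. Mudholkar, Proc. Amer. Math. Soc. **17**, 1327 (1966).

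[11] D. F. Andrews and C. L. Mallows, J. R. Stat. Soc. B **36**, 99 (1974); L. A. Stefanski, Stat. Probab. Lett. **11**, 69 (1991).
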